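# Shot Complexity of Variational Quantum Algorithms below the Bias Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational quantum algorithms (VQA) minimize a cost that a noisy device evaluates with a systematic error. If this error is at most $b$ and the circuit has $p$ rotation angles, descent with the parameter shift rule can stall where the true gradient has norm $b\sqrt p$. We call this level the bias floor.

In this paper, we ask how many shots it takes to get below the floor by a factor $\kappa$, without a model of the noise. For bias produced by quantum channels, and in an explicit range of parameters, the answer is $e^{(\pi/2+o(1))\kappa}$ up to polynomial factors. The lower bound holds for every adaptive black-box optimizer, even if all gates are perfect and a single qubit is misread. An arbitrary bias of the same size costs $e^{\Omega(\kappa^2)}$ shots. Consequently, an accuracy independent of $p$ takes $e^{\Theta(\sqrt p)}$ shots under hardware noise, and $e^{\Omega(p)}$ under the bounded-bias assumption commonly used to model it. We also give a polynomial-time method that lowers the floor by a factor of order $\ln p$, which is the best possible order.

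## 1 Introduction

In a variational quantum algorithm [2], a classical optimizer adjusts the angles $\theta\in\mathbb R^p$ of a circuit in order to minimize an expectation value $f(\theta)$. The optimizer learns about $f$ through measurement outcomes, or shots. It usually turns these into gradient estimates by simultaneous perturbation (SPSA) [3], by two-point Gaussian smoothing, or by the parameter shift rule (PSR) [4, 5].

On a noisy device, the mean of a shot is a different function,
$$\tilde f(\theta)=f(\theta)+\beta(\theta),\qquad |\beta(\theta)|\le b. \tag{1}$$
Kungurtsev, Korpas, Marecek and Zhu [1] analyzed the three estimators under such a bound. Each of their guarantees contains a term that does not decay with the iterations. They found this term to be generally smallest for the PSR, and suggested that SPSA can be tuned to mitigate it.

Their analysis derives the bias from hardware noise and afterwards uses only its size. This raises a question about the remaining term. *When the bias really comes from hardware noise, can a better optimizer go below the floor of the PSR, and at what price?*

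One might expect repeated measurements to be useless against a systematic error. However, a smooth cost keeps its slope over a long distance, while a bounded bias cannot imitate that slope for long. The difficulty is to find, among $p$ dimensions, a direction in which to look. Hardware noise helps here because it leaves $\tilde f$ band-limited, so that $\tilde f$ can be extrapolated in all directions from one set of shots.

**Our contribution.** Let $\epsilon$ be the target gradient norm and let
$$\kappa=b\sqrt p/\epsilon$$
be the factor by which the floor is to be lowered. Let $L$ be the Lipschitz constant of $\nabla f$, and let $M$ bound the outcomes. Suppressing factors polynomial in $p$ and $M/b$, we prove the following.

- For $L\ge12\epsilon$ and $M\ge7p\epsilon$, every optimizer needs $e^{(\pi/2-o(1))\kappa}$ shots, already under a readout error on one qubit (Theorem 3.1).
- If $\kappa^4bL/\epsilon^2\to0$, then $e^{(\pi/2+o(1))\kappa}$ shots suffice. If only $bL/\epsilon^2\to0$, twice this exponent suffices (Theorem 3.2).
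- For fixed $L$ and $\epsilon$, a factor $\kappa=\frac19\ln p$ can be gained in polynomial time (Theorem 3.3).

Section 2 gives the background and reviews earlier guarantees. Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the proofs, and Appendix B constructs the hard circuit.

| Quantity | Description | Reference |
|---|---|---|
| $f,\ \tilde f,\ \beta$ | ideal cost, noisy cost, bias | Eq. (1) |
| $\mathcal T_p$ | trigonometric polynomials of degree at most one in each angle | Sec. 2.1 |
| $b,\ M,\ L$ | bounds on the bias, outcomes and Hessian | Assumptions 3.1, 3.2 |
| $N,\ N_{\rm arb}$ | shot complexity for hardware noise and for arbitrary bias | Sec. 3 |
| $D_v,\ \Lambda_v$ | measured and extrapolated differences along $v$ | Eqs. (3), (6) |

## 2 Background

### 2.1 Noisy Variational Circuits

We consider
$$f(\theta)=\langle\psi_0|U^\dagger(\theta)OU(\theta)|\psi_0\rangle,\qquad U=U_p\cdots U_1,\qquad U_j=W_je^{-i\theta_jH_j/2},$$
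with fixed unitaries $W_j$ and Hermitian generators satisfying $H_j^2=1$. Let $\mathcal T_p$ be the space of real functions
$$\varphi(\theta)=\sum_{\sigma\in\{-1,0,1\}^p}\hat\varphi(\sigma)e^{i\langle\sigma,\theta\rangle}.$$
The channel of the $j$th rotation is affine in $(\cos\theta_j,\sin\theta_j)$, so $f\in\mathcal T_p$.

For the same reason, $\tilde f\in\mathcal T_p$ whenever the noise consists of $\theta$-independent channels acting before, between or after the rotations. These channels may be correlated through an environment. This covers depolarization, dephasing, damping, and errors in state preparation and readout.

### 2.2 Gradient Estimates under Bias

For $\varphi\in\mathcal T_p$, the PSR reads
$$\partial_j\varphi(\theta)=\tfrac12\left[\varphi(\theta+\tfrac\pi2\mathbf e_j)-\varphi(\theta-\tfrac\pi2\mathbf e_j)\right], \tag{2}$$
and it can be iterated [6]. Thus all partial derivatives of $\beta$, of every order, are bounded by $b$. In particular $\|\nabla\beta\|\le b\sqrt p$. This floor is attained: for $f=-b\sum_j\sin\theta_j$ and $\beta=b\sin(\sum_j\theta_j)$, we have $\nabla\tilde f(0)=0$ and $\|\nabla f(0)\|=b\sqrt p$.

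A single directional derivative can be measured with an error independent of $p$. For a unit vector $v$, average $O((M/b)^2\ln(2/\zeta))$ shots at each of the points $\theta\pm cv$, where $c=\sqrt{b/L}$. Let $D_v$ be the resulting central difference quotient. With probability at least $1-\zeta$, both averages are within $b$ of their means, and then
$$|D_v-\langle\nabla f(\theta),v\rangle|\le 2b/c+Lc/2\le3\sqrt{bL}. \tag{3}$$

The scale $\sqrt{bL}$ is a true limit. Suppose $b\le L$, put $d=\min\{p,\lfloor L/b\rfloor\}$, and take $f=b\sin(x_0+\theta_1+\dots+\theta_d)$ with a uniformly random phase $x_0$. Full depolarization gives $\tilde f=0$. Any output then has mean squared gradient norm $b^2d/2\ge\min\{b^2p/2,\,bL/4\}$. Our subject is the range between $\sqrt{bL}$ and $b\sqrt p$.

### 2.3 A Review of Guarantees for Biased Evaluations

The PSR guarantee in [1] rests on the analysis of biased SGD by Ajalloeian and Stich [7]. Shyam and Bullins [8] give lower bounds matching that analysis. These results concern accuracies at or above the gradient bias. Larson, Menickelly and Shi [9] develop a trust-region method for VQA with a noise-dependent accuracy. Jose and Simeone [10] lower the floor by error mitigation, which uses a description of the noise. Teo [11] reduces the noise bias of finite-difference estimators for two-design circuits.

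For arbitrary bounded errors in function values, the closest work is by Jin, Liu, Ge and Jordan [12]. They show that polynomial and exponential query budgets tolerate different error levels when seeking second-order stationary points. Convex analogues appear in [13, 14]. At first order, Gaussian smoothing with radius $c$ has gradient error $O(b/c+Lc\sqrt p)$. For $L\ge\epsilon$, this bound is at least of order $\sqrt\kappa\,\epsilon$ for every $c$.

The lower bounds in [12–14] hide a random direction and let the oracle erase it exactly outside a small set. We borrow the hidden direction, and from [12] the use of a periodic confining term. Exact erasure is unavailable under hardware noise, since two elements of $\mathcal T_p$ that agree on an open set are equal.

### 2.4 A Review of Extrapolation

Local surrogates of circuit costs are built from shifted evaluations in [15, 16]. In particular, Lerch et al. [16] obtain efficient worst-case surrogates on cubes of width $O(1/p)$. We need the exact exponential cost of extrapolating farther, together with a way to separate $f$ from $\beta$.

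Our use of conformal mapping follows the theory of stable analytic continuation [17, 18]. Related extremal problems govern population recovery [19]. We count false candidates by a Parseval argument of the kind used in list decoding [20], and our efficient method uses active subspaces [21].

We also use two classical facts.

- **Bernstein and Duffin–Schaeffer [22].** If $\phi$ is entire of exponential type at most one and bounded on $\mathbb R$, then $\|\phi'\|_\infty\le\|\phi\|_\infty$. If $\phi$ is also real on $\mathbb R$, then $\phi^2+\phi'^2\le\|\phi\|_\infty^2$ there.
- **Banach [23].** The norm of a symmetric multilinear form $T$ on a Euclidean space equals $\max_{\|u\|=1}|T(u,\dots,u)|$.

## 3 New Shot Complexity Results

We make three assumptions. The first two are versions of those in [1].

**Assumption 3.1.** A shot at $\theta$ returns an independent outcome in $[-M,M]$ with mean $\tilde f(\theta)$. Moreover, $|f|\le M$ and $|\tilde f-f|\le b\le M$.

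**Assumption 3.2.** The ideal cost $f$ lies in $\mathcal T_p$, and $\nabla f$ is $L$-Lipschitz.

The third records the origin of the bias.

**Assumption 3.3.** The noisy cost $\tilde f$ lies in $\mathcal T_p$.

An optimizer knows $p,b,L,M$ and $\epsilon$. It may be randomized and adaptive, and it sees the circuit only through the scalar outcomes. Its output $\hat\theta$ must satisfy
$$\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon^2. \tag{4}$$
Let $N$ be the smallest shot budget with which some optimizer achieves (4) on all instances satisfying the three assumptions. Define $N_{\rm arb}$ in the same way without Assumption 3.3.

Throughout, $C$ denotes a sufficiently large absolute constant, which may change between occurrences. We assume that $\kappa=b\sqrt p/\epsilon$ exceeds a sufficiently large absolute constant.

### Lower Bounds for All Optimizers

**Theorem 3.1.** *Let $L\ge12\epsilon$, $M\ge7p\epsilon$ and $b\le\epsilon$.*

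1. *It holds that*
$$N\ge (M/b)^2\exp\left(\tfrac\pi2\kappa-5\kappa^{1/3}\right).$$
*For any $\eta\in[p^{-1/2}\ln p,\,1]$, this remains true for circuits whose only error is that one qubit in state $|0\rangle$ is read as $1$ with probability $\eta$.*
2. *It holds that $N_{\rm arb}\ge\exp(\kappa^2/3)$.*

The proof is given in Appendix A.4.

### Guarantees for Extrapolated Parameter Shifts

The upper bounds rely on recovering a wide central difference from derivatives at one point, with coefficients as small as possible.

**Lemma 3.1.** *For every sufficiently large real $n$, put*
$$q_j=\tfrac1n\left(1+\tfrac1n\right)^{-j}\quad(j\ge1),\qquad A=\exp\left(\tfrac\pi4n+Cn^{1/3}\ln n\right).$$
*There are real numbers $a_j$ with $|a_j|\le\min\{Aq_j,\,2n^j\}$ such that every finite sum $\phi(x)=\sum_lc_le^{i\omega_lx}$ with $\omega_l\in[-1,1]$ satisfies*
$$\Big|\sum_{j\ge1}a_j\phi^{(j)}(0)-\frac{\phi(n)-\phi(-n)}2\Big|\le n^{-2}\min\{\|\phi\|_\infty,\|\phi''\|_\infty\}. \tag{5}$$

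Note that $\sum_jq_j=1$. At the current point $\theta$, for a unit vector $v$ and $\varphi\in\mathcal T_p$, define
$$\Lambda_v\varphi=\sum_{j\ge1}a_jp^{-j/2}\,\partial_v^j\varphi(\theta). \tag{6}$$

We estimate $\Lambda_v\tilde f$ by a random walk of parameter shifts. Draw $J$ with law $(q_j)$, and draw $\Delta_1,\Delta_2,\dots$ independently and uniformly from $\{\pm\mathbf e_1,\dots,\pm\mathbf e_p\}$. Put $\theta^{(j)}=\theta+\frac\pi2\sum_{l\le j}\Delta_l$. Take one shot $Y$ at $\theta^{(J)}$ and set
$$X_v=\frac{a_J}{q_J}\,Y\prod_{l=1}^J\sqrt p\,\langle v,\Delta_l\rangle. \tag{7}$$
The same shot serves every direction $v$.

**Algorithm 1.** Choose $\mu\in\{1,2\}$ and $\delta\in[1/\kappa,1]$. Put $n=\mu(1+\delta)\kappa$ and $\tau=(\delta/(32n))^2$. Fix a $\tau/2$-net $\mathcal V$ of the unit sphere with $|\mathcal V|\le(6/\tau)^p$. Starting from any $\theta$, iterate as follows.

1. From independent copies of (7), compute median-of-means estimates $S_v$ of $\Lambda_v\tilde f$, accurate to $\delta b/20$ for all $v\in\mathcal V$.
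2. Call $v$ a candidate if $S_v\ge(\mu-1)b+\delta b/2$.
3. While candidates remain, pick one and measure $D_v$.
   - If $|D_v|\ge12\sqrt{bL}$, move to $\theta-D_vv/L$ and start the next iteration.
   - Otherwise reject $v$, and delete all candidates $w$ with $|\langle v,w\rangle|\ge\tau$.
4. If no candidate remains, output $\theta$.

With $\mu=2$, the extrapolation goes far enough that the bias cannot create false candidates. With $\mu=1$ it can, but we show that there are few enough to test them all.

**Theorem 3.2.** *Under Assumptions 3.1–3.3, Algorithm 1 gives the following bounds for every $\delta\in[1/\kappa,1]$.*

1. *If $\epsilon^2\ge C\delta^{-2}bL$, then $\mu=2$ achieves (4) in $O(1+LM/(\delta\epsilon)^2)$ iterations, and*
$$N\le p\,(M/b)^4\exp\left((1+\delta)\pi\kappa+C\kappa^{1/3}\ln\kappa\right).$$
2. *If $\epsilon^2\ge C\delta^{-4}\kappa^4bL$, then $\mu=1$ achieves (4) in $O(M/b)$ iterations, and*
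$$N\le p\,(M/b)^4\exp\left((1+\delta)\tfrac\pi2\kappa+C\kappa^{1/3}\ln\kappa\right).$$

The proof is given in Appendix A.2.

### Guarantees in Polynomial Time

The search over $\mathcal V$ takes classical time exponential in $p$. For smaller $\kappa$, an eigendecomposition can replace it.

**Algorithm 2.** Put $n=2\kappa$ and $\gamma=b^2p/(36A^2)$. Perform $K=\lceil24LM/\epsilon^2\rceil$ iterations of the following steps.

1. Compute a symmetric estimate $\hat\Sigma$, with operator-norm error at most $\gamma$, of
$$\Sigma=\mathbb E\big[\nabla\tilde f(\theta^{(J-1)})\nabla\tilde f(\theta^{(J-1)})^{\top}\big].$$
2. Let $v_1,\dots,v_d$ be orthonormal eigenvectors spanning the eigenspaces of $\hat\Sigma$ with eigenvalues above $2\gamma$.
3. Put $\hat g=\sum_lD_{v_l}v_l$ and move to $\theta-\hat g/L$.

Output the starting point of a uniformly random iteration.

**Theorem 3.3.** *Under Assumptions 3.1–3.3, suppose that $\epsilon^2\ge e^{4\kappa}(1+L^2/\epsilon^2)\,bL$. Then Algorithm 2 achieves (4), with shot count and expected arithmetic cost polynomial in $p$, $M/b$ and $e^\kappa$.*

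The proof is given in Appendix A.3.

### Discussion and Comparison

Fix $\epsilon$ and $L\ge12\epsilon$, and let $p\to\infty$ with $7p\epsilon\le M\le p^{O(1)}$. This includes the scaling of an extensive energy with bounded curvature. The theorems give the following conclusions.

1. Suppose $\kappa/\ln p\to\infty$ and $\kappa=o(p^{1/10})$. Then $\kappa^4bL/\epsilon^2=\kappa^5L/(\epsilon\sqrt p)\to0$, so we may let $\delta\to0$. The bounds match:
$$\boxed{\ \ln N=\left(\frac\pi2+o(1)\right)\frac{b\sqrt p}{\epsilon}.\ }$$
2. If $b$ is fixed with $0<b\le\epsilon^2/(CL)$, then $\ln N=\Theta(\sqrt p)$, whereas $\ln N_{\rm arb}=\Omega(p)$.
3. The complexity $N$ is polynomial in $p$ if and only if $\kappa=O(\ln p)$. In particular, no tuning of SPSA improves on the PSR floor by more than this factor with polynomially many shots.
4. Theorem 3.3 applies at $\kappa=\frac19\ln p$, because $e^{4\kappa}b\to0$. At this accuracy, Algorithm 2 runs in polynomial time, while $N_{\rm arb}\ge p^{\Omega(\ln p)}$. No analysis using only the size of the bias can give such a guarantee.

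## 4 A Discussion and Conclusion

The floor $b\sqrt p$ can be lowered without knowing the noise. In the range where our bounds match, the shot count grows like $(e^{\pi/2})^\kappa\approx4.81^\kappa$. The constant is the width of the strip onto which $\operatorname{artanh}$ maps the unit disc. This map produces both the estimator and the hardest bias.

The results are worst-case and asymptotic, and we have not optimized the absolute constants. The lower bound does not apply to methods that inspect raw bit strings or run calibration circuits. The upper bounds, as stated, do not cover shared angles, drift, or angle-dependent errors such as over-rotation.

For $bL$ between the orders $\epsilon^2/\kappa^4$ and $\epsilon^2$, a gap remains in the exponent. It is a factor of two as $bL/\epsilon^2\to0$. We also do not know whether the optimal shot count can be attained with comparable classical running time.

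## A Appendix: Proofs of the Results

### A.1 Extrapolation

**Proof of Lemma 3.1.** We approximate $\sin nt$ near $[-1,1]$ by a function that is small on a disc. The approximation is a low-pass filter in the variable $\operatorname{artanh}t$, slightly rescaled. Put
$$r=1+1/n,\qquad m=n+20n^{1/3}\ln n,\qquad y=n^{-1/3}.$$

*Filtering.* The function $E(z)=\sin(nr\tanh z)$ is holomorphic for $|\operatorname{Im}z|<\pi/2$. In this strip $|\operatorname{Im}\tanh z|\le\tan|\operatorname{Im}z|$, so $|E(z)|\le\exp(nr\tan|\operatorname{Im}z|)$. Define
$$B(z)=\int_{\mathbb R}E(x)\,\frac{\sin m(z-x)}{\pi(z-x)}\,e^{-(z-x)^2}dx.$$
This function is entire, odd, and real on $\mathbb R$. Since $|\sin(mw)/w|\le me^{m|\operatorname{Im}w|}$, we have
$$|B(z)|\le Cme^{\pi m/4}\qquad\text{for }|\operatorname{Im}z|\le\pi/4. \tag{8}$$

For $|\operatorname{Im}z|\le4/n$, a shift of contour gives
$$B(z)=\int_{\mathbb R}E(z+x)e^{-x^2}\frac{\sin mx}{\pi x}\,dx.$$
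Move the contour to $\operatorname{Im}x=-y$, split the sine into exponentials, and move the term containing $e^{imx}$ to $\operatorname{Im}x=y$. The pole at zero contributes $E(z)$. Using $\tan u\le u+u^3$ for small $u\ge0$, we have $nr\tan(y+4/n)\le ny+C$. Therefore
$$|B(z)-E(z)|\le Cy^{-1}e^{-(m-n)y}\le Cn^{-19}. \tag{9}$$

*Returning to the disc.* Let $G_0(t)=B(\operatorname{artanh}(t/r))$. By (8), $|G_0|\le Cme^{\pi m/4}$ on $|t|<r$. Consider the rectangle
$$\mathcal R=\{t:\ |\operatorname{Re}t|\le1+n^{-2},\ |\operatorname{Im}t|\le n^{-2}\}.$$
On $\mathcal R$, the derivative of $\operatorname{artanh}(t/r)$ has modulus at most $1/(r-|t|)\le2n$. Hence $|\operatorname{Im}\operatorname{artanh}(t/r)|\le2/n$ there. The same bound holds on the disc $|t|\le1/n$.

By (9), $G_0(t)-\sin nt=O(n^{-19})$ on both sets. Cauchy's estimate then gives $G_0'(0)-n=O(n^{-18})$. Define
$$G(t)=G_0(t)-(G_0'(0)-n)t=\sum_{j\text{ odd}}g_jt^j,\qquad R(t)=G(t)-\sin nt.$$
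Then $R=O(n^{-18})$ on both sets. Moreover, $R(t)/t^2$ is holomorphic, and it is $O(n^{-14})$ on $\partial\mathcal R$.

Set $a_j=i^{1-j}g_j$ for odd $j$, and $a_j=0$ otherwise. These numbers are real. Cauchy's estimate on $|t|<r$ gives $|a_j|\le Aq_j$. On $|t|\le1/n$ we have $|G|\le2$, which gives $|a_j|\le2n^j$.

*The error.* The left side of (5) equals
$$\Big|\sum_lc_lR(\omega_l)\Big|=\Big|\frac1{2\pi i}\oint_{\partial\mathcal R}R(t)Q(t)\,dt\Big|,\qquad Q(t)=\sum_l\frac{c_l}{t-\omega_l}.$$
For $\operatorname{Im}t>0$ we have $Q(t)=-i\int_0^\infty e^{itx}\phi(-x)\,dx$, and a similar formula holds for $\operatorname{Im}t<0$. Thus $|Q(t)|\le\|\phi\|_\infty/|\operatorname{Im}t|$.

For $|t|>1$ we have $Q(t)=\sum_{j\ge0}i^{-j}\phi^{(j)}(0)t^{-j-1}$. Bernstein's inequality gives $|Q(t)|\le\|\phi\|_\infty/(|t|-1)$.

Together these show $|Q|\le n^2\|\phi\|_\infty$ on $\partial\mathcal R$, so the error is $O(n^{-16})\|\phi\|_\infty$. The same argument, applied to $\phi''$ and $R(t)/t^2$, bounds it by $O(n^{-12})\|\phi''\|_\infty$. ∎

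**Lemma A.1.** *Let $g=\nabla f(\theta)$ and $\rho=n/\sqrt p$. For every unit vector $v$,*
$$|\Lambda_vf-\rho\langle g,v\rangle|\le L\rho^2,\qquad|\Lambda_v\beta|\le(1+n^{-2})b,$$
$$\mathbb EX_v=\Lambda_v\tilde f,\qquad\mathbb EX_v^2\le A^2M^2.$$

**Proof.** For $\varphi\in\mathcal T_p$, the function $\phi(x)=\varphi(\theta+xv/\sqrt p)$ has frequencies $\langle\sigma,v\rangle/\sqrt p\in[-1,1]$. Thus (5) applies, and it gives the bound for $\beta$ directly. For $f$ we have $\|\phi''\|_\infty\le L/p$. Taylor's theorem and (5) bound the error by $L\rho^2/2+n^{-2}L/p\le L\rho^2$.

By (2), a uniform $\Delta\in\{\pm\mathbf e_j\}$ satisfies
$$\mathbb E\big[\sqrt p\,\langle v,\Delta\rangle\,\varphi(\theta+\tfrac\pi2\Delta)\big]=p^{-1/2}\partial_v\varphi(\theta). \tag{10}$$
The space $\mathcal T_p$ is closed under differentiation. Iterating (10) and averaging over $J$ gives the mean of $X_v$. The second moment follows from $|a_J|\le Aq_J$, $|Y|\le M$ and $\mathbb E[p\langle v,\Delta\rangle^2]=1$. ∎

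The next lemma limits the number of directions in which the bias can imitate a slope.

**Lemma A.2.** *Let $0<\delta\le1$ and $\tau=(\delta/(32n))^2$. Suppose unit vectors $v_1,\dots,v_m$ satisfy $|\langle v_l,v_{l'}\rangle|\le\tau$ for $l\ne l'$, and $\Lambda_{v_l}\beta\ge\delta b/4$ for all $l$. Then $m\le64A^2/\delta^2$.*

**Proof.** By (2), each of the $p^j$ entries of $\nabla^j\beta(\theta)$ is bounded by $b$. Thus $T_j=p^{-j/2}\nabla^j\beta(\theta)$ has Frobenius norm at most $b$. The tensor $V_j=\frac1m\sum_lv_l^{\otimes j}$ has squared Frobenius norm at most $1/m+\tau^j$. Averaging (6) over $l$ gives
$$\frac{\delta b}4\le\sum_ja_j\langle T_j,V_j\rangle\le b\sum_j|a_j|\big(m^{-1/2}+\tau^{j/2}\big)\le\frac{bA}{\sqrt m}+2b\sum_{j\ge1}\Big(\frac\delta{32}\Big)^j.$$
The last term is at most $\delta b/8$, and the claim follows. ∎

### A.2 Proof of Theorem 3.2

First suppose that every $S_v$ has its stated accuracy and every $D_v$ satisfies (3). We have $\rho=\mu(1+\delta)b/\epsilon$, so either hypothesis gives $L\rho^2\le\delta b/20$. By Lemma A.1,
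$$|S_v-\rho\langle g,v\rangle-\Lambda_v\beta|\le\delta b/10,\qquad|\Lambda_v\beta|\le b+\delta b/10. \tag{11}$$

*Progress.* In an accepted step, $|D_v-\langle g,v\rangle|\le|D_v|/4$. The descent lemma shows that $f$ decreases by at least
$$\frac{D_v\langle g,v\rangle}L-\frac{D_v^2}{2L}\ge\frac{D_v^2}{4L}\ge36b.$$
Since $|f|\le M$, there are at most $2M/b$ iterations.

*A large gradient produces a candidate.* Suppose $\|g\|\ge(1-\delta/10)\epsilon$, and choose $w\in\mathcal V$ within $\tau/2$ of $g/\|g\|$. Then
$$\rho\langle g,w\rangle\ge\mu(1+\delta)(1-\delta/10)(1-\tau/2)\,b\ge\mu(1+0.7\delta)\,b.$$
By (11), $w$ is a candidate. We show that the algorithm cannot stop at such a point.

*The case $\mu=2$.* By (11), every candidate satisfies $\rho\langle g,v\rangle\ge0.3\delta b$. Since $\rho\le4b/\epsilon$, this gives $\langle g,v\rangle\ge\delta\epsilon/14\ge15\sqrt{bL}$. The first candidate tested is therefore accepted. The resulting decrease is at least $\delta^2\epsilon^2/(CL)$, which gives the stated iteration bound.

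*The case $\mu=1$.* The hypothesis implies $\sqrt{bL}\le\tau\epsilon/40$. A rejected vector $v$ has $|\langle g,v\rangle|\le15\sqrt{bL}$. Hence
$$|\langle v,w\rangle|\le\frac{15\sqrt{bL}}{0.9\epsilon}+\frac\tau2<\tau,$$
so $w$ is never deleted.

Whatever the size of $g$, a rejected vector also has $\rho|\langle g,v\rangle|\le\tau b\le\delta b/10$. By (11), it satisfies $\Lambda_v\beta\ge\delta b/4$. Vectors rejected in the same iteration have pairwise inner products below $\tau$ in absolute value. Lemma A.2 therefore bounds their number by $64A^2/\delta^2$.

In both cases, the output has gradient norm below $(1-\delta/10)\epsilon$.

*Failures and cost.* Stop the algorithm at its current point if it exceeds these bounds on iterations or tests. Choose the sample sizes so that the probability of any inaccurate estimate is at most
$$\zeta=\frac{\delta\epsilon^2}{10pM^2}=\frac{\delta b^2}{10\kappa^2M^2}.$$
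By (2), $\|\nabla f\|^2\le pM^2$ everywhere. Hence $\mathbb E\|\nabla f(\hat\theta)\|^2\le(1-\delta/10)^2\epsilon^2+\delta\epsilon^2/10\le\epsilon^2$.

A union bound over the net, the tests and the iterations requires failure probability $e^{-\ell}$ per estimate, where $\ell=C(p\ln\kappa+\kappa+\ln(M/b))$. By Lemma A.1, the median-of-means estimates use $CA^2\delta^{-2}(M/b)^2\ell$ shots per iteration. By (3), the tests use at most the same order. The total is at most $C\kappa^3A^2p(M/b)^4$. Substituting $A$ and $n=\mu(1+\delta)\kappa$ completes the proof. ∎

### A.3 Proof of Theorem 3.3

Again suppose first that all estimates are accurate. Apply (10) to the last step of the walk, and then the Cauchy–Schwarz inequality. This gives
$$(\Lambda_v\tilde f)^2=\frac1p\Big(\mathbb E\Big[\frac{a_J}{q_J}\Big(\prod_{l<J}\sqrt p\,\langle v,\Delta_l\rangle\Big)\langle\nabla\tilde f(\theta^{(J-1)}),v\rangle\Big]\Big)^2\le\frac{A^2}p\,v^\top\Sigma v.$$

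Here $\rho=2b/\epsilon$ and $L\rho^2\le b/20$. If a unit vector has $\langle g,v\rangle\ge3\epsilon/4$, Lemma A.1 gives $\Lambda_v\tilde f\ge b/3$, and hence $v^\top\Sigma v\ge4\gamma$. Let $V=\operatorname{span}(v_1,\dots,v_d)$. Every unit vector $v\perp V$ has $v^\top\Sigma v\le3\gamma$. Thus the component of $g$ orthogonal to $V$ has norm below $3\epsilon/4$.

Every unit vector in $V$ has $v^\top\Sigma v>\gamma$. Summing over an orthonormal basis of $V\cap g^\perp$ gives
$$\gamma(d-1)\le\mathbb E\|\nabla\tilde f(\theta^{(J-1)})-g\|^2\le2b^2p+2L^2(\pi/2)^2n\le2b^2p\,(1+L^2/\epsilon^2).$$
We used $\|\nabla\beta\|^2\le b^2p=\kappa^2\epsilon^2$, the fact that the steps of the walk are independent and centered, and $\mathbb E(J-1)=n$.

Hence $d\le73A^2(1+L^2/\epsilon^2)$, where $A^2=e^{(\pi+o(1))\kappa}$. By (3) and the hypothesis,
$$\|\hat g-g\|^2\le\tfrac9{16}\epsilon^2+9d\,bL\le\tfrac23\epsilon^2.$$
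The descent lemma gives
$$f(\theta-\hat g/L)\le f(\theta)-\frac{\|g\|^2}{2L}+\frac{\|\hat g-g\|^2}{2L}.$$
The average of $\|g\|^2$ over the $K$ iterations is therefore at most $4LM/K+\frac23\epsilon^2\le\frac56\epsilon^2$. A total failure probability of $\epsilon^2/(6pM^2)$ yields (4).

To estimate $\Sigma$, take two independent PSR estimates at the same point $\theta^{(J-1)}$ and symmetrize their outer product. The result has mean $\Sigma$ and entries bounded by $M^2$. By Hoeffding's inequality, polynomially many repetitions give entrywise accuracy $\gamma/p$. Finally, $K=O(M/b)$, and the remaining steps have polynomial cost. ∎

### A.4 Proof of Theorem 3.1

Put $\lambda=(1+1/\kappa)\epsilon$ and $\alpha=\lambda/\sqrt p$, so that $b/\alpha=\kappa^2/(\kappa+1)\ge\kappa-1$. For a uniformly random $s\in\{\pm1\}^p$, define
$$f_0=-\lambda\sum_j\cos\theta_j,\qquad h_s=\alpha\sum_js_j\sin\theta_j\prod_{l\ne j}\cos\theta_l,\qquad f_s=f_0+h_s.$$
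All shots will take the values $\pm M$. Fix an optimizer with a budget of $T$ shots. Let $P_0$ be the law of its transcript and output when the shots have mean $f_0$. Let $P_s$ be the corresponding law on an instance with ideal cost $f_s$.

**Lemma A.3.** *Each $f_s$ satisfies Assumption 3.2. If the optimizer achieves (4) for every $s$, then*
$$\mathbb E_s\operatorname{TV}(P_s,P_0)\ge\frac1{81(\kappa+1)}.$$

**Proof.** Let $\Pi=\prod_j\cos\theta_j$, so that $h_s=-\alpha\langle s,\nabla\Pi\rangle$. For a real unit vector $u$ and complex $z$, the inequality $|\cos(x+iy)|\le e^{y^2/2}$ gives $|\Pi(\theta+zu)|\le e^{|z|^2/2}$.

Cauchy's estimate and Banach's theorem bound the multilinear norms of $\nabla^2\Pi$ and $\nabla^3\Pi$ by $2\sqrt e<4$ and $6\sqrt e<10$. Hence $\|\nabla h_s\|\le4\lambda$ and $\|\nabla^2f_s\|\le11\lambda\le L$.

The diagonal entries of $\nabla^2\Pi$ equal $-\Pi$, and $\Pi^2\ge1-\sum_j\sin^2\theta_j$. Thus, at every $\theta$,
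$$\mathbb E_s\|\nabla f_s\|^2=\|\nabla f_0\|^2+\alpha^2\|\nabla^2\Pi\|_F^2\ge\lambda^2\Big(\sum_j\sin^2\theta_j+\Pi^2\Big)\ge\lambda^2.$$

The truncated loss $\min\{\|\nabla f_s\|^2,81\lambda^2\}$ also has mean at least $\lambda^2$. Indeed, the truncation is inactive if $\|\nabla f_0\|\le5\lambda$, and otherwise $\|\nabla f_s\|\ge\lambda$ for every $s$. Since $P_0$ does not depend on $s$, we obtain
$$\epsilon^2\ge\lambda^2-81\lambda^2\,\mathbb E_s\operatorname{TV}(P_s,P_0).$$
The claim follows from $\epsilon^2/\lambda^2\le1-1/(\kappa+1)$. ∎

To conceal $h_s$, we need a bounded band-limited function whose derivatives at zero all imitate those of $x$.

**Lemma A.4.** *For $n\ge8$, define*
$$\mathcal K(t)=\frac{\sin(n\operatorname{artanh}t)}{\pi t},\qquad\phi(x)=\int_{-1}^1\frac{\sin xt}t\,\mathcal K(t)\,dt.$$
*Then $\phi$ is entire of exponential type at most one, is real on $\mathbb R$, and satisfies $\|\phi\|_\infty\le n+2n^{1/3}$. The function $\psi(x)=x-\phi(x)$ satisfies $|\psi^{(j)}(0)|\le e^{-\pi n/4}$ for every $j\ge0$.*

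**Proof.** The kernel is real, even and bounded, which gives the first two assertions. For real $x$, we have the standard integral
$$\int_{\mathbb R}\frac{\sin xt\,\sin nt}{\pi t^2}\,dt=\operatorname{sign}(x)\min\{|x|,n\}.$$
Put $t_0=n^{-1/3}\le1/2$. For $|t|\le t_0$ we have $|\operatorname{artanh}t-t|\le|t|^3$. Hence $\phi(x)$ differs from this integral by at most
$$\frac1\pi\int_{|t|\le t_0}n|t|\,dt+\frac1\pi\int_{|t|>t_0}\frac2{t^2}\,dt=\frac5\pi n^{1/3}.$$

Next, $\phi(0)=0$ and $\phi^{(j+1)}(0)=i^j\int_{-1}^1t^j\mathcal K(t)\,dt$. Let $\Phi(z)=e^{in\operatorname{artanh}z}$, so that
$$\int_{-1}^1t^j\mathcal K(t)\,dt=\frac1\pi\operatorname{Im}\ \mathrm{p.v.}\!\int_{-1}^1t^{j-1}\Phi(t)\,dt.$$
The function $\Phi$ is holomorphic and bounded by one in the upper half-disc. It extends continuously to the boundary except at $\pm1$, and has modulus $e^{-\pi n/4}$ on the open semicircle.

Deform the path to that semicircle. The pole at zero contributes $i\pi$ when $j=0$, and there is no pole otherwise. The semicircle contributes at most $\pi e^{-\pi n/4}$ in modulus. This proves the derivative bounds. ∎

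**Proof of part 1.** Take $n=\kappa-3\kappa^{1/3}$. For a smooth function $u$ of one variable, define
$$\begin{aligned}(\mathcal L_su)(\theta)&=\Big[\prod_{j=1}^p\Big(\cos\theta_j+s_j\sin\theta_j\frac d{dx}\Big)u\Big](0)\\&=\sum_{S\subseteq[p]}u^{(|S|)}(0)\prod_{j\in S}s_j\sin\theta_j\prod_{j\notin S}\cos\theta_j.\end{aligned}$$
For $u(x)=x$, this equals $h_s/\alpha$. We choose the bias $\beta_s=-\alpha\mathcal L_s\phi\in\mathcal T_p$, so that
$$\tilde f_s=f_s+\beta_s=f_0+\alpha\mathcal L_s\psi.$$

*The bias is bounded by $b$.* Each factor in $\mathcal L_s$ preserves the class of bounded real functions of type at most one. By the Duffin–Schaeffer inequality, it does not increase their supremum norm. Therefore
$$|\beta_s|\le\alpha(n+2n^{1/3})\le\alpha(\kappa-1)\le b.$$
Appendix B realizes $(f_s,\tilde f_s)$ by the stated readout error and shows that $|f_s|,|\tilde f_s|\le M/2$.

*The shots reveal little about $s$.* The characters $\prod_{j\in S}s_j$ are orthonormal. Thus, at every $\theta$,
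$$\mathbb E_s(\tilde f_s-f_0)^2\le\alpha^2e^{-\pi n/2}\sum_S\prod_{j\in S}\sin^2\theta_j\prod_{j\notin S}\cos^2\theta_j=\alpha^2e^{-\pi n/2}.$$

For two laws on $\{\pm M\}$ with means $x$ and $x'$, the relative entropy is at most the $\chi^2$-divergence $(x-x')^2/(M^2-x'^2)$. Apply the chain rule under $P_0$, where the queries are independent of $s$. This gives
$$\mathbb E_s\operatorname{KL}(P_0\|P_s)\le\frac{4T\alpha^2}{3M^2}\,e^{-\pi n/2}.$$
By Pinsker's inequality, Jensen's inequality and Lemma A.3,
$$T\ge\frac{3M^2e^{\pi n/2}}{2\cdot81^2(\kappa+1)^2\alpha^2}\ge\frac1C\Big(\frac Mb\Big)^2e^{\pi n/2}.$$
Since $3\pi/2<5$, the stated bound follows for large $\kappa$. ∎

**Proof of part 2.** Here we apply the erasure argument of [12–14] to the same costs. Choose the bias to be $-h_s$ clipped to $[-b,b]$. The noisy mean then equals $f_0$ unless $|h_s|>b$.

At a fixed $\theta$, we have $h_s=\alpha\sum_js_jc_j$ with $\sum_jc_j^2\le1$. Hoeffding's inequality gives $\Pr_s(|h_s|>b)\le2e^{-(\kappa-1)^2/2}$. Couple the two runs until the first query with $|h_s|>b$. A union bound under $P_0$ gives
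$$\mathbb E_s\operatorname{TV}(P_s,P_0)\le2Te^{-(\kappa-1)^2/2}.$$
Lemma A.3 now yields $T\ge e^{\kappa^2/3}$ for large $\kappa$. ∎

## B Realizing the Bias by a Readout Error

**Size of the Fourier coefficients.** Write $\|\varphi\|_W=\sum_\sigma|\hat\varphi(\sigma)|$. This norm is submultiplicative and dominates the supremum norm. Directly, $\|f_s\|_W\le\lambda p+\alpha p\le2\lambda p$.

Applying $\mathcal L_s$ to $e^{ixt}$ gives $\Gamma_t=\prod_j(\cos\theta_j+its_j\sin\theta_j)$. For $|t|\le1$, each factor has norm one, so $\|\partial_t\Gamma_t\|_W\le p$. Hence the image $(\Gamma_t-\Gamma_{-t})/(2it)$ of $\sin(xt)/t$ has norm at most $p$.

We have $|\mathcal K(t)|\le2n/\pi$ for $|t|\le1/n$, and $|\mathcal K(t)|\le1/(\pi|t|)$ everywhere. Since $b\le\epsilon$ implies $n\le\sqrt p$, it follows that $\int|\mathcal K|\le2+\ln n\le\ln p$. Therefore $\|\beta_s\|_W\le\lambda\sqrt p\ln p$.

Set $\varphi_0=f_s$ and $\varphi_1=f_s+\beta_s/\eta$. For $\eta\ge p^{-1/2}\ln p$,
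$$\|\varphi_0\|_W,\ \|\varphi_1\|_W\le3\lambda p\le M/2.$$
The same bound holds for $\tilde f_s=(1-\eta)\varphi_0+\eta\varphi_1$.

**The circuit.** We use two output qubits $Q_0,Q_1$, an idle flag qubit in state $|0\rangle$, and a register of $O(p)$ qubits. The register has orthonormal states $|l,\sigma\rangle$, for $l\in\{0,1\}$ and $\sigma\in\{-1,0,1\}^p$, and a further state $|\perp\rangle$.

In the initial state, branch $(l,\sigma)$ has squared amplitude $|\hat\varphi_l(\sigma)|/M$. In this branch, $Q_l$ is in the state
$$\big(|0\rangle+e^{i\arg\hat\varphi_l(\sigma)}|1\rangle\big)/\sqrt2,$$
and the other output qubit is in $|0\rangle$. The remaining weight is on $|\perp\rangle$, with both output qubits in $|0\rangle$.

Let $H_j$ act as $\sigma_jZ$ on $Q_l$ in each branch $(l,\sigma)$ with $\sigma_j\ne0$, and as the identity elsewhere. Then $H_j^2=1$. After the $p$ rotations,
$$M\langle X_{Q_l}\rangle=\sum_\sigma|\hat\varphi_l(\sigma)|\cos\big(\langle\sigma,\theta\rangle+\arg\hat\varphi_l(\sigma)\big)=\varphi_l(\theta).$$

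Measure both output qubits in the $X$ basis and read the flag. Report $M$ times the outcome of $Q_l$, where $l$ is the value read. This measures an observable with eigenvalues $\pm M$.

Without noise, the flag reads $0$ and the cost is $f_s$. If the flag is misread with probability $\eta$, the cost is $(1-\eta)\varphi_0+\eta\varphi_1=f_s+\beta_s$, as required. ∎
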